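# A Sharp Approximation Threshold for Learning with Label-Dependent Coverings

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit, Dekel and Singer evaluate a multilabel prediction through a covering of the labels, which may depend on the true labeling. We determine how close a learner can come to the optimal test covering error from a small sample. Consider $k$ labels, $H$ binary base hypotheses, and coverings that partition the labels into sets of size at most a fixed $r\ge2$. The benchmark is the best choice of one base hypothesis per label, and an additive error of $\epsilon k$ is allowed. A voting algorithm attains the ratio $2-2^{1-r}$ in expectation from $O(\epsilon^{-2}\log H)$ examples. We prove that for any smaller ratio and a small enough constant $\epsilon$, no learner succeeds on all such problems with a sample polynomial in $\log(kH)$, whatever its running time. For learners that select one base hypothesis per label, the threshold is exactly $r$. In contrast, ratio $1$ is attainable when the partition does not depend on the labeling.

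## 1 Introduction

This paper studies the number of examples needed to learn a multilabel predictor whose mistakes are counted by a label covering. In this model, introduced by Amit, Dekel and Singer [1], the user groups the labels into sets, and a prediction pays one unit for each set in which it makes a mistake. The grouping may change with the true labeling. For instance, a user may count mistakes on sports topics one by one when an article is about sports, and lump them together otherwise.

The AdaBoost.LC algorithm of [1] minimizes a convex proxy for this error. Its analysis bounds the decrease of the training loss on each iteration, and applies equally whether or not the covering depends on the labeling. The proxy is adopted because the covering error is hard to minimize. One might therefore expect that a better proxy, or enough computation, would turn the training guarantee into a guarantee of nearly optimal test error. We determine how far such an improvement can go.

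Suppose that each labeling partitions the $k$ labels into sets of size at most $r$, and that there are $H$ binary base hypotheses. We compare the expected test error of a learner with that of the best assignment of a base hypothesis to each label, up to an additive $\epsilon k$. If the partition is fixed, $O(\epsilon^{-2}\log H)$ examples suffice for ratio $1$. If it depends on the labeling, the same number suffices for the ratio

$$\rho_r=2-2^{1-r}.$$

Our main result is that this ratio cannot be improved. For fixed $r\ge 2$, any smaller ratio and a small enough constant $\epsilon$, every learner needs $\log H\cdot(\log k)^{\omega(1)}$ examples in the worst case whenever $H\ge k$. No complexity assumption is involved, so the bound applies to every proxy, update rule and kernel.

Neither of the two obvious approaches attains $\rho_r$. AdaBoost.LC can have a ratio arbitrarily close to $3-4/(r+1)$ even when it is trained on the test distribution itself. Exact minimization of the training covering error, over all assignments of base hypotheses to labels, can lose a factor arbitrarily close to $r$ on samples of polylogarithmic size. The same holds for every learner that outputs such an assignment, and ratio $r$ is attained by ignoring the covering altogether. These lower bounds use specially constructed coverings. They make no claim about the five coverings tested in [1].

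The closest technical precedent is the work of Briët, Dvir and Gopi [5]. They show that slow uniform convergence of smooth functions on the cube is essentially equivalent to the existence of good locally decodable codes. Slow uniform convergence does not by itself prevent learning [16], and proper learners can be weaker than improper ones [8]. Our contribution is a pair of reductions that fix the exact ratio for both kinds of learner. They start from two-server private information retrieval [6], and we apply them to the protocol of Dvir and Gopi [9]. The matching algorithm combines Hedge [10] with the rounding of Bertsimas, Teo and Vohra [4], who obtained $\rho_r$ as an approximation ratio for minimum satisfiability.

On the statistical side, Wu and Zhu [18] compare generalization for the Hamming and subset losses, which are both fixed coverings. Cortes et al. [7] give upper bounds for structured prediction with example-dependent factor graphs, and Bello et al. [2] give minimax lower bounds for factor graph models. These works do not identify a threshold in the approximation ratio.

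Sec. 2 defines the model and examines the existing methods. Sec. 3 presents the algorithm that attains $\rho_r$, and Sec. 4 proves the lower bounds. Sec. 5 gives a partial converse, which shows that just below $\rho_r$ a base class of fixed size requires $\Theta(\log k)$ examples.

## 2 Problem Setting

We write $[k]=\{1,\dots,k\}$, use $v^l$ for a coordinate of a vector $\mathbf v$, and let $[\![\cdot]\!]$ be the indicator of an event. Logarithms are natural and $\mathrm{sign}(0)=1$.

An example is a pair $(x,\mathbf y)\in\mathcal X\times\{-1,1\}^k$. A *covering* $\mathcal A$ maps each labeling $\mathbf y$ to a multiset $\mathcal A(\mathbf y)$ of nonempty sets, called *cover-elements*, whose union is $[k]$. Its *width* is the largest size of a cover-element. Its *load* is the largest number of elements of one $\mathcal A(\mathbf y)$ that share a label. An *$r$-partitioning* is a covering of width at most $r$ and load $1$. The *covering error* of a predictor $\mathbf g:\mathcal X\to\{-1,1\}^k$ is

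$$err(\mathbf g;x,\mathbf y)=\sum_{A\in\mathcal A(\mathbf y)}[\![\,\exists l\in A:\ g^l(x)\ne y^l\,]\!].$$

A subscript $D$ denotes expectation over an example drawn from the distribution $D$.

Let $\mathcal H$ be a class of at most $H$ base hypotheses $h:\mathcal X\to\{-1,1\}$, where $H\ge2$. Our benchmark is

$$\mathrm{opt}=\min_{\mathbf h\in\mathcal H^k}err_D(\mathbf h).$$

To compete with majority votes of $T$ base hypotheses, one takes these votes as the class, which multiplies $\log H$ by at most $T$.

A *learner* knows $\mathcal A$ and $\mathcal H$, receives $m$ independent examples from $D$, and outputs any predictor $\mathbf g$. It may be randomized and its running time is unrestricted. It is a *$(\rho,\epsilon)$-learner* if, for every $D$,

$$\mathbb E\,err_D(\mathbf g)\le\rho\cdot\mathrm{opt}+\epsilon k .$$

An $r$-partitioning has between $k/r$ and $k$ cover-elements, so $k$ is the natural scale for the additive term. A *selector* is a learner whose output always lies in $\mathcal H^k$.

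Let $m_r(\rho,\epsilon;k,H)$ be the least $m$ such that a $(\rho,\epsilon)$-learner exists for every $r$-partitioning of $k$ labels and every class of at most $H$ hypotheses. Define $m_r^{\rm sel}$ in the same way for selectors. We first record two elementary bounds.

**Proposition 2.1.** *Let $m\ge\log H/(2\epsilon^2)$. Every $r$-partitioning has an $(r,\epsilon)$-selector that uses $m$ examples. If $\mathcal A(\mathbf y)$ does not depend on $\mathbf y$, it has a $(1,\epsilon)$-selector that uses $m$ examples.*

*Proof.* By Hoeffding's maximal inequality, minimizing the empirical mean of a $[0,1]$-valued loss over $M$ candidates gives expected excess loss at most $\sqrt{\log M/(2m)}$. For the first claim, do this for each label separately. The number of wrong labels lies between $err$ and $r\cdot err$, which gives the ratio. For the second claim, do it for each cover-element $A$, with $M\le H^{|A|}$, and use $\sum_A\sqrt{|A|}\le k$. □

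AdaBoost.LC predicts with the sign of a real-valued $\mathbf f$, which it fits to the *covering loss*

$$L(\mathbf f;x,\mathbf y)=\sum_{A\in\mathcal A(\mathbf y)}\log\Big(1+\sum_{l\in A}e^{-y^lf^l(x)}\Big).$$

This loss does not attain $\rho_r$, even in the absence of sampling error.

**Proposition 2.2.** *Let $r\ge2$ and $\delta>0$, and let $\mathcal H$ consist of the two constants. There are an $r$-partitioning and a training set, with empirical distribution $D$, on which AdaBoost.LC with sequential updates converges to an $\mathbf f$ with nonzero coordinates and*

$$err_D(\mathrm{sign}\,\mathbf f)\ge\Big(3-\frac4{r+1}-\delta\Big)\mathrm{opt},\qquad \mathrm{opt}>0 .$$

*Proof.* Take $k=r$ and a single instance. Cover the labeling $-\mathbf 1$ by the one set $[k]$, and every other labeling by singletons. Let $\mathbf y_0=(1,-1,\dots,-1)$. For a rational $a>1$, give the labelings $-\mathbf 1$, $\mathbf 1$ and $\mathbf y_0$ frequencies proportional to

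$$Z=1+a+(r-1)/a,\qquad u=a+1/a,\qquad v=a^2-1/a .$$

At $\mathbf f=(\log a)\mathbf y_0$, the partial derivatives of $L_D$ are proportional to

$$a-\frac{u+v}{1+a}=0\quad(l=1),\qquad\frac1a-u+\frac{u+v}{1+a}=0\quad(l>1).$$

The loss is strictly convex, so this point is its unique minimizer. Before normalization, its sign has error $Z+(r-1)u$, whereas the prediction $\mathbf 1$ has error $Z+(r-1)v$. The quotient tends to $(3r-1)/(r+1)$ as $a\to1$. No prediction fits all three labelings, so $\mathrm{opt}>0$.

Theorem 3.1 of [1] bounds the decrease of the loss on each iteration below by $\frac1m\sum_l\big(\sqrt{W_l^+}-\sqrt{W_l^-}\big)^2$. Here $0<W^\pm_l\le m$ and $|W_l^+-W_l^-|=m|\partial L_D/\partial f^l|$. The decrease is therefore at least $\|\nabla L_D\|^2/4$, and the gradients tend to zero. The iterates stay in a compact sublevel set, so they converge to the minimizer. □

## 3 Hedge.LC

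The algorithm in Fig. 1 maintains a weighted vote of base hypotheses for each label. AdaBoost.LC spreads the weight of a cover-element over its labels by a soft maximum. Hedge.LC gives all of it to the label with the smallest margin, and visits each example once. At the end it shifts the votes by correlated random offsets, following [4].

```
Input: examples (x_1,y_1),...,(x_m,y_m), a covering of load ≤ Δ,
       a base class ℋ, a rate η > 0
Initialize: α_1(h,l) = 1/|ℋ|                      (h ∈ ℋ, l ∈ [k])
For t = 1,...,m:
    f_t^l = Σ_h α_t(h,l) h
    p_t^l = (1 − y_t^l f_t^l(x_t)) / 2
    each cover-element A of y_t points to one l ∈ A maximizing p_t^l
    q_t^l = number of cover-elements that point to l
    α_{t+1}(h,l) = α_t(h,l) exp(−η q_t^l [[h(x_t) ≠ y_t^l]] / Δ) / Z_t^l
                   (Z_t^l normalizes the sum over h to 1)
Set f = (f_1 + ... + f_m) / m
Draw θ ∈ [−1,1] and σ ∈ {−1,1}^k uniformly and independently
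Output: g^l(x) = sign(f^l(x) − σ^l θ)
```

Figure 1: Hedge.LC

The analysis uses the following convex function of $\mathbf f:\mathcal X\to[-1,1]^k$:

$$\Lambda(\mathbf f;x,\mathbf y)=\sum_{A\in\mathcal A(\mathbf y)}\max_{l\in A}\frac{1-y^lf^l(x)}2 .$$

**Theorem 3.1.** *Let $\mathcal A$ have width at most $r$ and load at most $\Delta$. For every $D$, the output of Hedge.LC satisfies*

$$\mathbb E\,err_D(\mathbf g)\le\rho_r(1+\eta)\Big(\mathrm{opt}+\frac{\Delta k\log H}{\eta m}\Big).$$

*In particular, $m_r(\rho_r,\epsilon;k,H)\le\lceil32\log H/\epsilon^2\rceil$ for all $k$ and all $\epsilon\in(0,1]$.*

*Proof.* Let $\mathbf h\in\mathcal H^k$ attain $\mathrm{opt}$. Note that $p_t^l$ is the total weight of the hypotheses that err on label $l$ of example $t$, and that $q_t^l\le\Delta$. The inequality $e^{-\eta s}\le1-(1-e^{-\eta})s$ on $[0,1]$ gives

$$\log Z_t^l\le-(1-e^{-\eta})\,q_t^lp_t^l/\Delta .$$

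We unravel the update and use $\alpha_{m+1}(h^l,l)\le1$ to get

$$(1-e^{-\eta})\sum_tq_t^lp_t^l\le\eta\sum_tq_t^l[\![h^l(x_t)\ne y_t^l]\!]+\Delta\log H. \tag{1}$$

By the choice of pointers, $\sum_lq_t^lp_t^l=\Lambda(\mathbf f_t;x_t,\mathbf y_t)$. Since each cover-element points to just one of its own labels,

$$\sum_lq_t^l[\![h^l(x_t)\ne y_t^l]\!]\le err(\mathbf h;x_t,\mathbf y_t).$$

Now sum Eq. (1) over $l$ and take expectations. The vote $\mathbf f_t$ is independent of example $t$, the function $\Lambda$ is convex, and $1-e^{-\eta}\ge\eta/(1+\eta)$. Hence

$$\mathbb E\,\Lambda_D(\mathbf f)\le(1+\eta)\Big(\mathrm{opt}+\frac{\Delta k\log H}{\eta m}\Big). \tag{2}$$

It remains to analyze the rounding. Fix $\mathbf f$, an example and a cover-element $A$. Put $p^l=(1-y^lf^l(x))/2$ and $p=\max_{l\in A}p^l$. Up to a null event, label $l$ is wrong exactly when $y^l\sigma^l\theta>1-2p^l$. Given $\boldsymbol\sigma$, this event has probability $p^l$, and the events with the same value of $y^l\sigma^l$ are nested.

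With probability $2^{1-|A|}$ the values $y^l\sigma^l$ agree on $A$, and then $A$ contains a mistake with probability $p$. Otherwise it does so with probability at most $2p$. The overall probability is at most $(2-2^{1-|A|})p\le\rho_rp$. Summing over $A$ and applying Eq. (2) proves the first claim. For the second, take $\Delta=1$ and $\eta=\epsilon/4$, and use $\mathrm{opt}\le k$. □

The factor $\rho_r$ enters only through the rounding of a convex relaxation. We show next that a learner with unlimited computation loses the same factor.

## 4 Lower Bounds

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Fix $r\ge2$, $\delta\in(0,1/2]$ and $0<\epsilon\le\delta^2/(16r^3)$. For all sufficiently large $k$ and all $H\ge k$, both $m_r(\rho_r-\delta,\epsilon;k,H)$ and $m_r^{\rm sel}(r-\delta,\epsilon;k,H)$ are at least*

$$\log H\cdot(\log k)^{\,c\log\log k/\log\log\log k}.$$

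*Moreover, $m_r(\rho_r-\delta,\epsilon;k,2)=\Omega(\log k)$, with a constant depending on $r$ and $\delta$.*

The proof constructs many types of examples, each with a partition and a hidden pattern. For every choice of the patterns, some assignment of base hypotheses has its mistakes *aligned*: on each cover-element it is entirely right or entirely wrong. The patterns are independent, so a learner cannot align its mistakes on a type that it has not seen. Retrieval schemes let us do this with many types and few hypotheses. Throughout this section we identify $\{-1,1\}$ with $\mathbb F_2$.

**Retrieval schemes:** An *$(N,K,G)$-scheme* consists of a set $W$ of size $K$, permutations $\pi_1,\dots,\pi_N$ of $W$ of which at most $K$ are distinct, and a class $\mathcal G$ of at most $G$ functions $[N]\to\mathbb F_2$. We require that for every $\mathbf z\in\mathbb F_2^N$ there are functions $g_w,g'_w\in\mathcal G$, indexed by $w\in W$, such that

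$$g_w(i)+g'_{\pi_i(w)}(i)=z_i\qquad(i\in[N],\ w\in W). \tag{3}$$

In the language of [6], a user who wants $z_i$ sends a uniform $w$ to one server and $\pi_i(w)$ to another. She extracts a bit from each answer and adds the two bits. Neither query reveals $i$.

The classical scheme of [6] has $W=\mathbb F_2^s$, $\pi_i(w)=w+\mathbf e_i$ and $g_w=g'_w\equiv\langle\mathbf z,w\rangle$. It is an $(s,2^s,2)$-scheme whose functions are constants. Also, any $(N,K,G)$-scheme gives a $(dN,K,G^d)$-scheme: split the indices into $d$ groups, reuse the permutations in each group, and concatenate the functions.

A stronger scheme comes from a theorem of Grolmusz [12], in the form used in [9]. For an absolute $c_0>0$ and every large $s$, there are $N\ge\exp(c_0\log^2s/\log\log s)$ pairs $\mathbf u_i,\mathbf v_i\in\mathbb Z_6^s$ with

$$\langle\mathbf u_i,\mathbf v_i\rangle=0,\qquad\langle\mathbf u_j,\mathbf v_i\rangle\in\{1,3,4\}\quad(j\ne i).$$

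The next lemma is the protocol of Dvir and Gopi [9], presented over a field in the manner of [11]. We include its proof because we need the specific form of Eq. (3).

**Lemma 4.2.** *For this $N$ there is an $(N,3^s,4\cdot12^s)$-scheme.*

*Proof.* Let $W=\mathbb Z_3^s$ and $\pi_i(w)=w+\mathbf v_i \bmod 3$. Take $\omega\in\mathbb F_4$ with $\omega^2+\omega=1$, so that $\omega^3=1$. Reading coefficients modulo $2$ and exponents modulo $3$, define

$$F_w(i)=\omega^{-\langle\mathbf u_i,w\rangle}\sum_jz_j\big(1+\langle\mathbf u_j,\mathbf v_i\rangle\big)\,\omega^{\langle\mathbf u_j,w\rangle}.$$

The term $j=i$ contributes $z_i$, and the terms with $\langle\mathbf u_j,\mathbf v_i\rangle\in\{1,3\}$ vanish. Let $R$ be the contribution of the remaining terms. Replacing $w$ by $\pi_i(w)$ multiplies each of them by $\omega^4=\omega$. Thus $F_w(i)=z_i+R$ and $F_{\pi_i(w)}(i)=z_i+\omega R$, which gives

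$$\omega^2F_w(i)+\omega F_{\pi_i(w)}(i)=z_i .$$

Let $\lambda:\mathbb F_4\to\mathbb F_2$ be $\mathbb F_2$-linear with $\lambda(1)=1$. Then $g_w=\lambda(\omega^2F_w)$ and $g'_w=\lambda(\omega F_w)$ satisfy Eq. (3). Whatever $\mathbf z$ is, both have the form

$$i\mapsto\lambda\Big(\omega^{-\langle\mathbf u_i,w\rangle}\big(a_0+\langle\mathbf a,\mathbf v_i\rangle\big)\Big),\qquad w\in W,\ (a_0,\mathbf a)\in\mathbb F_4^{s+1}.$$

There are at most $3^s4^{s+1}$ such functions. □

**The covering:** Fix an $(N,K,G)$-scheme with $K\ge4$. Put $n=K^r$, and let the label set be $W^r\times[r]$, of size $k_0=rn$. The *position* of a label $l=(\mathbf w,j)$ is $j(l)=j$. Write $\pi_i^j\mathbf w$ for the result of applying $\pi_i$ to coordinate $j$ of $\mathbf w$. The sets

$$A_{i,\mathbf w}=\{(\pi_i^j\mathbf w,\,j):j\in[r]\}\qquad(\mathbf w\in W^r)$$

form a partition $M_i$ of the labels into $n$ sets, each with one label in every position.

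A covering must be a function of the labeling alone, so we encode the partition in the labeling. For $\mathbf c\in\mathbb F_2^r$, let $\bar{\mathbf c}$ be the labeling $l\mapsto c^{j(l)}$. Number the elements of $W^r$ from $0$ to $n-1$. Let $V$ be the span of all the vectors $\bar{\mathbf c}$ and of the $\lceil\log_2n\rceil$ labelings that give the binary digits of $\mathbf w$. Then $|V|\le2^{r+1}n$, and any two labels differ in some vector of $V$.

For each distinct permutation $\pi_i$, we choose a labeling $\boldsymbol\xi_i$ that is constant on every set of $M_i$, so that distinct permutations receive distinct cosets $\boldsymbol\xi_i+V$. This can be done greedily. There are $2^n$ candidates at each step, and the earlier cosets exclude fewer than $K|V|\le2n^2\le2^n$ of them. Here we used $K\le\sqrt n$, $2^r\le\sqrt n$ and $n\ge16$.

Define $\mathcal A(\mathbf y)=M_i$ for $\mathbf y\in\boldsymbol\xi_i+V$, and $\mathcal A(\mathbf y)=M_1$ for all other labelings. This is an $r$-partitioning. The following lemma supplies the aligned assignments.

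**Lemma 4.3.** *Let $\Sigma=\mathbb F_2^t$. Let $\mathcal G_t$ be the class of functions $[N]\to\Sigma$ each of whose coordinates is a sum of $r$ members of $\mathcal G$, so that $|\mathcal G_t|\le G^{rt}$. For every array $(z_i^j)\in\Sigma^{N\times r}$ there are functions $g^l\in\mathcal G_t$, one per label, such that for every $i$ and every $A\in M_i$, the value $g^l(i)+z_i^{j(l)}$ is the same for all $l\in A$.*

*Proof.* The $t$ coordinates can be treated separately, so assume $t=1$. For each $j$, apply the scheme to $(z_1^j,\dots,z_N^j)$ to get functions $g_{j,w}$ and $g'_{j,w}$. Set

$$g^{(\mathbf w,j)}=g'_{j,w_j}+\sum_{j'\ne j}g_{j',w_{j'}} .$$

For the label $l=(\pi_i^j\mathbf w,j)$ of $A_{i,\mathbf w}$, Eq. (3) gives

$$g^l(i)+z_i^j=g'_{j,\pi_i(w_j)}(i)+z_i^j+\sum_{j'\ne j}g_{j',w_{j'}}(i)=\sum_{j'=1}^rg_{j',w_{j'}}(i).$$

The right-hand side does not depend on $j$. □

**Arbitrary learners:** We first hide the pattern in the labeling.

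**Lemma 4.4.** *For the covering $\mathcal A$ and the class $\mathcal H=\mathcal G_1$, every $(\rho_r-\delta,\ \delta/(4r))$-learner uses more than $\delta N/4$ examples.*

*Proof.* For $\mathbf z=(\mathbf z_1,\dots,\mathbf z_N)$ with $\mathbf z_i\in\mathbb F_2^r$, define $D_{\mathbf z}$ as follows. Draw $i\in[N]$ and $b\in\mathbb F_2$ uniformly and independently, and output

$$x=i,\qquad\mathbf y=\boldsymbol\xi_i+\bar{\mathbf z}_i+b\mathbf 1 .$$

Then $\mathcal A(\mathbf y)=M_i$. Take the functions $g^l$ of Lemma 4.3. On each $A\in M_i$, the bit $g^l(i)+y^l$ is the same for all labels, and it is uniform because of $b$. Hence $\mathrm{opt}\le n/2$ for every $\mathbf z$.

Now draw $\mathbf z$ uniformly and run a learner on $m\le\delta N/4$ examples. The test index $i$ is absent from the sample with probability at least $1-m/N$. Condition on the sample, the learner's coins, such an index $i$, and the test bit $b$. The prediction and the partition are then fixed, while $\mathbf z_i$ is still uniform. Each $A\in M_i$ has one label in every position, so the restriction of $\mathbf y$ to $A$ is uniform on $\mathbb F_2^r$. The prediction matches it with probability $2^{-r}$. Therefore

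$$\mathbb E\,err\ge\Big(1-\frac mN\Big)(1-2^{-r})\,n\ge\Big(1-\frac\delta4\Big)\rho_r\frac n2>\Big(\rho_r-\frac\delta2\Big)\frac n2 .$$

The same bound holds for some fixed $\mathbf z$. For that $\mathbf z$, the expected error exceeds $(\rho_r-\delta)\,\mathrm{opt}$ by more than $\delta n/4=\delta k_0/(4r)$. □

**Selectors:** To reach the ratio $r$, we make mistakes rare and hide the pattern in the instance. Let $q=2^t$ be the least power of two that is at least $2r^2/\delta$, and let $\Sigma=\mathbb F_2^t$.

**Lemma 4.5.** *For the covering $\mathcal A$ there is a class of at most $k_0G^{rt}$ hypotheses for which every $(r-\delta,\ \delta^2/(8r^3))$-selector uses more than $\delta N/(4r)$ examples.*

*Proof.* An instance is a triple $(i,\mathbf c,\mathbf y)\in[N]\times\Sigma^r\times\mathbb F_2^{k_0}$. Its labeling will be $\mathbf y$, so the difficulty here comes entirely from having to select. For each $g\in\mathcal G_t$ and each label $l$, the class contains

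$$h_{g,l}(i,\mathbf c,\mathbf y)=y^l+[\![g(i)=c^{j(l)}]\!].$$

For $\mathbf z\in\Sigma^{N\times r}$, the distribution $D_{\mathbf z}$ draws $i\in[N]$, $b\in\Sigma$ and $\mathbf v\in V$ uniformly and independently. It sets $c^j=z_i^j+b$ and $\mathbf y=\boldsymbol\xi_i+\mathbf v$.

Assign $h_{g^l,l}$ to label $l$, with $g^l$ from Lemma 4.3. It errs exactly when $g^l(i)+z_i^{j(l)}=b$. This event has probability $1/q$ and is the same for all labels of a cover-element. Hence $\mathrm{opt}\le n/q$.

Draw $\mathbf z$ uniformly and run a selector on $m\le\delta N/(4r)$ examples. Condition on the sample, the coins, and a test index $i$ absent from the sample. Then $\mathbf c$ is uniform on $\Sigma^r$ and independent of $\mathbf v$. Fix $A\in M_i$. There are two cases.

Suppose that some $l\in A$ was assigned a hypothesis $h_{g,l'}$ with $l'\ne l$. Since $V$ separates the two labels, $y^l+y^{l'}$ is a uniform bit independent of $\mathbf c$. Label $l$ is then wrong with probability $1/2\ge r/q$.

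Otherwise, the mistakes on the $r$ labels of $A$ are determined by distinct coordinates of $\mathbf c$. They are independent, and each has probability $1/q$.

In both cases $A$ contains a mistake with probability at least $r/q-r^2/(2q^2)$. It follows that

$$\mathbb E\,err\ge\Big(1-\frac mN\Big)\Big(r-\frac{r^2}{2q}\Big)\frac nq\ge\Big(r-\frac\delta2\Big)\frac nq .$$

For some fixed $\mathbf z$, the expected error therefore exceeds $(r-\delta)\,\mathrm{opt}$ by at least $\delta n/(2q)$. Since $q<4r^2/\delta$, this is more than $\delta^2k_0/(8r^3)$. □

*Proof of Theorem 4.1.* We first pass from $k_0$ labels to any $k\ge k_0$. Make $u=\lfloor k/k_0\rfloor$ disjoint copies of the label set. Cover each copy by applying $\mathcal A$ to its part of the labeling, and cover the leftover labels by singletons. Convert an example $(x,\mathbf y)$ by repeating $\mathbf y$ on every copy and labeling the leftovers by $h_0(x)$, for a fixed $h_0\in\mathcal H$. This multiplies $\mathrm{opt}$ by $u$.

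Run a $(\rho,\epsilon)$-learner on the converted examples and keep its predictions on a uniformly random copy. Since $k/u\le2k_0$, the result is a $(\rho,2\epsilon)$-learner for the original problem. Selectors remain selectors. As $2\epsilon\le\delta^2/(8r^3)\le\delta/(4r)$, the bounds of Lemmas 4.4 and 4.5 apply.

Now let $s=\lfloor c_1\log k\rfloor$. Choose $c_1=c_1(r,\delta)>0$ so small that, for large $k$, both $k_0=r3^{sr}$ and $(4\cdot12^s)^{rt}$ are at most $\sqrt k$. Concatenate $d=\lfloor\log H/\log k\rfloor\ge1$ copies of the scheme of Lemma 4.2. The classes in both lemmas then have size at most $k^{(1+d)/2}\le H$. Both sample complexities exceed

$$\frac{\delta dN}{4r}\ge\frac{\delta\log H}{8r\log k}\exp\Big(\frac{c_0\log^2s}{\log\log s}\Big).$$

Since $\log s=(1+o(1))\log\log k$, the first claim follows with $c=c_0/2$.

For the last claim, use the $(s,2^s,2)$-scheme with $s=\lfloor\log_2(k/r)/r\rfloor$. Sums of constants are constants, so $|\mathcal G_1|=2$, and Lemma 4.4 gives the bound $\delta s/4$. □

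The exact minimizer of the training covering error over $\mathcal H^k$ is a selector, and its expected training error is at most $\mathrm{opt}$. Lemma 4.5 thus also shows that its test error can be almost $r$ times its training error.

Any better scheme improves Theorem 4.1 through the same two lemmas. A recent two-server protocol has communication $2^{O((\log\log N)^2)}$ [15, Theorem 22]. The statement of that theorem does not include the form required by Eq. (3), and we do not use it. Schemes of that form with $\log(KG)=2^{O((\log\log N)^2)}$ would raise the factor multiplying $\log H$ to $\exp\exp(\Omega(\sqrt{\log\log k}))$. The two thresholds would stay the same.

## 5 Just Below the Threshold

We now show that for every width $r$, a lower bound just below $\rho_r$ implies a two-server scheme of a weak kind. Define

$$\Gamma(m,k,H)=\sup\ \mathbb E_{\boldsymbol\sigma}\max_{\mathbf a\in[H]^k}\ \frac1{mk}\sum_{i=1}^m\sigma_i\sum_{l=1}^k\phi_{i,l}(a^l)\,\psi_{i,l}(a^{\pi_i(l)}). \tag{4}$$

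Here $\boldsymbol\sigma$ is uniform on $\{-1,1\}^m$. The supremum is over permutations $\pi_i$ of $[k]$ and functions $\phi_{i,l},\psi_{i,l}:[H]\to[-1,1]$.

To interpret this quantity, regard $\boldsymbol\sigma$ as a database and $a^l$ as the answer to query $l$. A user sends a uniform $l$ to one server and $\pi_i(l)$ to the other. She turns the answers into independent random signs with means given by $\phi_{i,l}$ and $\psi_{i,l}$, and multiplies them. Her best probability of recovering $\sigma_i$, averaged over databases and indices, is $(1+\Gamma)/2$.

**Theorem 5.1.** *For every $r\ge2$, every $r$-partitioning and every class of at most $H$ hypotheses, there is a learner that uses $2m$ examples and satisfies, for every $D$,*

$$\mathbb E\,err_D(\mathbf g)\le\Big(\rho_r-\frac{4^{-r}}8\Big)\mathrm{opt}+4k\,\Gamma(m,k,H)+\frac{4^{r+3}k\log H}m .$$

We do not claim that this learner is efficient. The proof uses symmetrization as in [5], the half-integral solutions familiar from vertex cover [14], and a slightly biased random assignment as in [13].

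*Proof.* For $\mathbf h\in\mathcal H^k$ write $\mu^l=[\![h^l(x)\ne y^l]\!]$. Consider any score of the form

$$Q(\mathbf h;x,\mathbf y)=\sum_{A\in\mathcal A(\mathbf y)}\ \sum_{l,l'\in A}c_{l,l'}(x,\mathbf y)\,\mu^l\mu^{l'},\qquad|c_{l,l'}|\le B .$$

We claim that its empirical minimizer $\hat{\mathbf h}$ on $m$ examples satisfies

$$\mathbb E\,Q_D(\hat{\mathbf h})\le\min_{\mathbf h}Q_D(\mathbf h)+2rBk\,\Gamma. \tag{5}$$

By symmetrization, the excess is at most $2\,\mathbb E\max_{\mathbf h}\frac1m\sum_i\sigma_iQ(\mathbf h;x_i,\mathbf y_i)$. For $0\le t<r$, let $\pi_{i,t}$ rotate each set of $\mathcal A(\mathbf y_i)$ cyclically by $t$ steps. Every ordered pair in a set $A$ equals $(l,\pi_{i,t}(l))$ for exactly one $t<|A|$. Thus $Q/B$ is a sum of $r$ expressions like the inner sum of Eq. (4), with coefficient zero when $t\ge|A|$. Each contributes at most $k\Gamma$, which proves Eq. (5).

For $r=2$, the covering error is itself such a score with $B=1$, since the error on a pair is $\mu^l+\mu^{l'}-\mu^l\mu^{l'}$. This proves the theorem with ratio $1$. From now on let $r\ge3$, and put

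$$\nu=2^{-r},\qquad\tau=\sqrt\nu/2,\qquad\eta=\nu^2/16 .$$

Run Hedge.LC on the first $m$ examples to obtain the vote $\mathbf f$, and draw $\theta$ uniformly from $[0,1]$. Call label $l$ *free* at $x$ if $|f^l(x)|\le\theta$. Set $\tilde f^l(x)=0$ for free labels and $\tilde f^l(x)=\mathrm{sign}\,f^l(x)$ otherwise. This rounding is odd, nondecreasing and unbiased, so $\mathbb E_\theta\Lambda(\tilde{\mathbf f})=\Lambda(\mathbf f)$ on every example.

Call a cover-element *lost* if it has a non-free label on which $\tilde{\mathbf f}$ is wrong. Call it *open* if it is not lost and has a free label. If an example has $U$ lost and $O$ open cover-elements, then $\Lambda(\tilde{\mathbf f})=U+O/2$.

For an open $A$, let $J_A(\mathbf h)$ be the number of mistakes of $\mathbf h$ on the free labels of $A$. On the second $m$ examples, compute the empirical minimizer $\hat{\mathbf h}$ of

$$Q(\mathbf h;x,\mathbf y)=\sum_{A\text{ open}}J_A(\mathbf h)\big(r-J_A(\mathbf h)\big).$$

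Given the first sample and $\theta$, this score has the required form with $B=r$. It is also at most $\frac{r^2}4err(\mathbf h;x,\mathbf y)$. By Eq. (5),

$$\mathbb E\,Q_D(\hat{\mathbf h})\le\frac{r^2}4\,\mathrm{opt}+2r^2k\Gamma. \tag{6}$$

Finally, draw a uniform sign $\zeta$ and, given $\zeta$, independent signs $\chi^l$ of mean $\zeta\tau$. Predict $\chi^l\hat h^l(x)$ on free labels and $\tilde f^l(x)$ on the others.

Consider an open $A$. List the signs $y^l\hat h^l(x)$ of its free labels, and pad the list with $+1$'s to obtain $s_1,\dots,s_r$. Each added factor below is at most $1$, so $A$ is predicted correctly with probability at least

$$\mathbb E_\zeta\prod_{j=1}^r\frac{1+\zeta\tau s_j}2\ \ge\ \nu\Big(1+\tau^2\sum_{j<j'}s_js_{j'}\Big)-\tau^4 .$$

The inequality holds because the odd powers of $\tau$ vanish, and there are at most $2^r$ terms of degree four or more. Moreover, $\sum_{j<j'}s_js_{j'}=\binom r2-2J_A(r-J_A)$, where $J_A=J_A(\hat{\mathbf h})$. The expected error on the example is therefore at most

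$$U+\kappa O+\frac{\nu^2}2Q(\hat{\mathbf h};x,\mathbf y),\qquad\kappa=1-\nu-\frac{\nu^2}4\binom r2+\frac{\nu^2}{16}.$$

For $r\ge3$ we have $1/2\le\kappa\le1$, so $U+\kappa O\le2\kappa\Lambda(\tilde{\mathbf f})$. We now apply Eq. (2) and Eq. (6). The coefficient of $\mathrm{opt}$ is at most

$$2\kappa+2\eta+\frac{\nu^2r^2}8=\rho_r-\frac{\nu^2}8(r^2-2r-2)\le\rho_r-\frac{\nu^2}8 .$$

The remaining terms are at most $4k\log H/(\eta m)+\nu^2r^2k\Gamma$, which gives the stated bound. □

Suppose that more than $2m$ examples are needed at a ratio of at least $\rho_r-4^{-r}/8$, where $m\ge2\cdot4^{r+3}\log H/\epsilon$. The theorem then forces $\Gamma(m,k,H)\ge\epsilon/8$. This is only a partial converse, because Sec. 4 starts from schemes that never err. For a base class of fixed size, however, the bounds match.

**Corollary 5.2.** *Fix $r\ge2$, $H\ge2$, $0<\delta\le4^{-r}/8$ and $0<\epsilon\le\delta^2/(16r^3)$. As $k\to\infty$,*

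$$m_r(\rho_r,\epsilon;k,H)=O(1)\qquad\text{and}\qquad m_r(\rho_r-\delta,\epsilon;k,H)=\Theta(\log k).$$

*Proof.* By Theorems 3.1 and 4.1, only the upper bound $O(\log k)$ remains. We use the matrix method for two-query codes (cf. [3]). Let $\mathbf v_{\mathbf a}\in\{0,1\}^{kH}$ be the indicator of $\{(l,a^l):l\in[k]\}$, so that $\|\mathbf v_{\mathbf a}\|^2=k$. The inner sum in Eq. (4) equals $\mathbf v_{\mathbf a}^\top B_i\mathbf v_{\mathbf a}$, where $B_i$ has the block $\phi_{i,l}\psi_{i,l}^\top$ in position $(l,\pi_i(l))$ and zeros elsewhere. Since $\pi_i$ is a permutation, $\|B_i\|\le H$.

For $d\times d$ matrices of norm at most $H$, the matrix Rademacher inequality [17, Theorem 4.1.1] gives $\mathbb E\|\sum_{i=1}^m\sigma_iB_i\|\le H\sqrt{2m\log(2d)}$. Hence

$$\Gamma(m,k,H)\le H\sqrt{2\log(2kH)/m},$$

and Theorem 5.1 applies with $m=O(\log k)$. □

To summarize, letting the covering depend on the labeling leaves the training analysis of [1] unchanged, but it has a statistical price. For partitions of width $r$ and samples of polylogarithmic size, that price is a worst-case factor of exactly $2-2^{1-r}$, or exactly $r$ for learners that must select. The precise number of examples needed below these thresholds, when the base class grows with $k$, remains open.
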